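\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}[lemma]{Example}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Fb}{\overline{\mathbb{F}}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\wt}{\operatorname{wt}}

\title{Optimal Reed-Solomon Codes That Meet the\\ Johnson-Type Bounds for Insdel Codes}
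\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Johnson-type bound turns the minimum distance of a code into a guarantee of list-decodability. For insertion and deletion (insdel) errors, such bounds were given by Hayashi and Yasunaga and by Liu, Tjuawinata and Xing, who applied theirs to Reed-Solomon codes attaining the half-Singleton bound. Yang sharpened these bounds and matched the resulting list size with unstructured codes over large alphabets. Those examples leave open whether the algebraic structure of a Reed-Solomon code forces a better guarantee.

We show that it does not, when fields of size $2^{O(n)}$ are allowed. Fix a rate $0<R<1/2$ and fractions of insertions and deletions. If the fractions lie strictly beyond Yang's bound for a fixed list size $L$, then for every large length $n$ some Reed-Solomon code of dimension $\lfloor Rn\rfloor$ attains the half-Singleton bound exactly and has a list of $L+1$ codewords. If they lie strictly beyond the Hayashi-Yasunaga radius, the list can be made larger than $2^{n^{1-\gamma}}$ for any fixed $\gamma>0$, in a characteristic that grows with $n$. The proofs are existential. The main tool is a lifting theorem, which enlarges a Reed-Solomon code of small dimension and sufficient Levenshtein distance to an optimal one by extracting roots of its shifted evaluation points.
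\end{abstract}

\section{Introduction}\label{sec:intro}

The appeal of a Johnson bound is that it asks for nothing but the minimum distance. Following Liu, Tjuawinata and Xing~\cite{LTX23}, we regard a radius as \emph{the} Johnson bound of a class of codes when two things hold:
\begin{itemize}
\item[(i)] inside the radius, all codes of the class have lists of polynomial size;
\item[(ii)] outside the radius, some codes of the class have lists of superpolynomial size.
\end{itemize}
Those authors asked for this radius under insertions and deletions. They proved a lower bound for each list size and applied it to several known families. Just one of these families has constant relative distance, namely the Reed-Solomon codes whose Levenshtein distance is as large as linearity allows. Such codes are highly constrained, and one might expect an argument that uses only their distance to be wasteful. This suggests the following problem.

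\smallskip
\noindent\textbf{Problem:} What is the Johnson bound of the class of Reed-Solomon codes with optimal Levenshtein distance? What is the corresponding radius for a prescribed list size $L$?
\smallskip

We answer both questions at every rate $0<R<1/2$, with the field left unrestricted.

\subsection{Informal definition and brief literature review}

The Levenshtein distance of two words is the least number of insertions and deletions that turn one into the other. A code of length $n$ is $(\tau_I,\tau_D,L)$-insdel-list-decodable if no word can be produced from $L+1$ different codewords by at most $\tau_In$ insertions and at most $\tau_Dn$ deletions.

By the half-Singleton bound of Cheng, Guruswami, Haeupler and Li~\cite{CGHL23}, an $[n,k]$ linear code with $2k-1\le n$ corrects at most $n-2k+1$ insdel errors (see \cite{CGLZ25} for this non-asymptotic form). Its minimum Levenshtein distance is therefore at most $2n-4k+4$. We call a Reed-Solomon code \emph{optimal} if it has exactly this distance. Con, Shpilka and Tamo~\cite{CST23} proved that optimal codes exist over fields of size $O(n^{4k-2})$. Con, Guo, Li and Zhang~\cite{CGLZ25} approached the bound over fields of linear size. List decoding of linear and Reed-Solomon codes from insdel errors is studied in \cite{BCWY25,VHT26,Surv}.

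\subsection{Previous Results}

The first Johnson-type bound for insdel codes is due to Wachter-Zeh~\cite{Wac18}, with amendments by Hayashi and Yasunaga~\cite{HY20}. Consider a code of minimum Levenshtein distance at least $2\delta n$, and let $\tau_D<\delta$. By \cite{HY20}, its lists have bounded size whenever $\tau_I<\phi^{(\delta)}(1-\tau_D)$, where
\[
\phi^{(\delta)}(x)=\frac{x^2}{1-\delta}-x .
\]
We call this the HY radius. For a prescribed list size $L$, the sufficient condition of \cite{LTX23} is $\tau_I<\rho^{(\delta,L)}(1-\tau_D)$, where
\[
\rho^{(\delta,L)}(x)=\max_{1\le r\le L}\left\{\frac{2L-r+1}{L+1}\,x-\frac{L}{r}(1-\delta)\right\}.
\]
Yang~\cite{Yan26} bounded lists by the sizes of constant-weight codes. This multiplies the $r$-th term above by $\frac{L+1}{r+1}$ and gives the function
\[
\hat\rho^{(\delta,L)}(x)=\max_{1\le r\le L}\left\{\frac{2L-r+1}{r+1}\,x-\frac{L(L+1)}{r(r+1)}(1-\delta)\right\}.
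\]
Yang also showed that the constant-weight bound is attained over large alphabets \cite[Theorem 5.1]{Yan26}, which is the earlier result closest to ours. The code in that example is the list itself. It consists of subsequences of a word with distinct symbols, each padded with a symbol of its own, and it carries no linear structure.

In the Hamming metric, the limits of Reed-Solomon codes have been studied at length. Guruswami and Rudra~\cite{GR06} found superpolynomial lists for list recovery, and Ben-Sasson, Kopparty and Radhakrishnan~\cite{BKR10} found them for list decoding at vanishing rate. Constant-rate examples are recent \cite{Zhu26,AGG26}. In particular, Alrabiah, Goyal and Guruswami~\cite{AGG26} showed that the Johnson radius is a barrier for certain full-length codes over extension fields. Over prime fields, in contrast, decoding up to capacity is possible \cite{BCPZZ26}.

\subsection{Our Main Contribution}

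An optimal Reed-Solomon code of dimension $\lfloor Rn\rfloor$ has distance greater than $2(1-2R)n$, so the bounds above apply to it with $\delta=1-2R$. We prove that $\hat\rho^{(\delta,L)}$ and $\phi^{(\delta)}$ are the exact guarantees for this class.

\begin{theorem}[Restatement of Theorems~\ref{thm:fixed} and~\ref{thm:large}]\label{thm:main}
Fix $0<R<1/2$, $\tau_I\ge0$ and $0\le\tau_D<1$, and let $\delta=1-2R$.
\begin{enumerate}
\item Fix $L\ge2$ and suppose that $\tau_I>\hat\rho^{(\delta,L)}(1-\tau_D)$. For every large $n$, some optimal $[n,\lfloor Rn\rfloor]$ Reed-Solomon code over a field of size $2^{O(n)}$ is not $(\tau_I,\tau_D,L)$-insdel-list-decodable.
\item Fix $\gamma>0$ and suppose that $\tau_I>\phi^{(\delta)}(1-\tau_D)$. For every large $n$, some optimal $[n,\lfloor Rn\rfloor]$ Reed-Solomon code over a field of size $2^{O(n)}$ is not $(\tau_I,\tau_D,2^{n^{1-\gamma}})$-insdel-list-decodable.
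\end{enumerate}
\end{theorem}

Hence the HY radius has both properties (i) and (ii) for optimal Reed-Solomon codes, and so also for linear codes of distance at least $2\delta n$. The theorem includes the case $\tau_I=0$, $\tau_D>1-2R$. There it gives a Reed-Solomon code that corrects $n-2k+1$ deletions uniquely, yet has a list of size $2^{n^{1-\gamma}}$ after $\epsilon n$ further deletions.

The theorem concerns the worst optimal codes, and other evaluation points may well do better. Our codes are not explicit, and in the second part the characteristic is a small power of $n$. We make no claim about fields of polynomial size, or about points exactly on the two curves.

\subsection{Our Technique}

Optimality asks the evaluation points to avoid many algebraic relations, while a large list asks them to satisfy many. We separate the two demands by composing polynomials. Suppose that a polynomial $H$ maps the evaluation vector $\ba$ entrywise to a word $\bv$. Then $P(\bv)$ is a codeword for every $P$ of small degree. We place the list among these codewords, and we use the freedom in the choice of preimages to control all the others.

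The central case is $H=X^d-b$. We show that, for suitable $b$ and suitable roots, two distinct codewords with a common subsequence of length $2k-1$ must both be polynomials in $H$. As in \cite{CST23}, we look for a monomial that occurs only once in a determinant. Here exponents matter only modulo $d$, and one block of columns is arbitrary and may be rank deficient. We find the monomial from a maximum-weight row basis of that block. A preliminary extraction of random roots allows $\bv$ to have repeated symbols. Its analysis uses the idea, familiar from \cite{CGLZ25}, of exposing evaluation points gradually and counting failures of the rank to grow.

It remains to construct $\bv$. For list size $L$, we read $L+1$ subsequences of a random word along a set system that gives equality in Yang's counting argument. These become the coordinates of $\bv$ over a subfield. For large lists, $\bv$ is a random subsequence of a concatenation of progressions $\beta,\beta+1,\dots,\beta+p-1$ in characteristic $p$. Many polynomials $X+g(X)$ slide each progression a short distance along itself. In both constructions, the use of traces to obtain subfield-valued polynomials of small degree is in the spirit of \cite{GR06}.

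\subsection{Comparison}

The Reed-Solomon theorem of \cite[Section VI]{LTX23} is phrased as an existence statement, but its proof applies to every optimal code. Read in that way, its $r$-th linear piece can be improved by Yang's factor $\frac{L+1}{r+1}$, and Theorem~\ref{thm:main} shows that the resulting bound is final. Take $\delta=0.9$, $L=2$ and $\tau_D=0$. The guarantee of \cite{LTX23} is $\tau_I<17/15$. The exact threshold for the class is $17/10$, and for polynomial lists it is $9$.

The Hamming-metric examples cannot give Theorem~\ref{thm:main}, even if one disregards the Levenshtein distance. On the line $\tau_I=\tau_D=\tau$, our lists become superpolynomial once $\tau>1-\sqrt{2R}$. A fraction $\tau$ of substitutions produces only bounded lists as long as $\tau<1-\sqrt R$.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and states the known bounds. Section~\ref{sec:lift} proves the lifting theorem and illustrates it with a simple example. Section~\ref{sec:embed} extends it to words with repeated symbols. Sections~\ref{sec:fixed} and~\ref{sec:large} prove the two parts of Theorem~\ref{thm:main}. A standard specialization argument is deferred to the appendix.

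\section{Preliminaries}\label{sec:prelim}

Write $[n]=\{1,\dots,n\}$, and let $\Fb$ be the algebraic closure of the finite field under discussion. Two words of length $n$ whose longest common subsequence has length $\ell_{\mathtt{LCS}}$ are at Levenshtein distance $2n-2\ell_{\mathtt{LCS}}$. The positive results that we match are the following.

\begin{theorem}[{\cite[Corollary 1.8]{Yan26} and \cite[Theorem 1]{HY20}}]
Let $0\le\tau_D<\delta<1$ and $\tau_I\ge0$. Let $\mathcal C$ be a code of length $n$ and minimum Levenshtein distance at least $2\delta n$.
\begin{enumerate}
\item If $L\ge2$ and $\tau_I<\hat\rho^{(\delta,L)}(1-\tau_D)$, then $\mathcal C$ is $(\tau_I,\tau_D,L)$-insdel-list-decodable.
\item If $\tau_I<\phi^{(\delta)}(1-\tau_D)$, then $\mathcal C$ is $(\tau_I,\tau_D,L)$-insdel-list-decodable for some $L$ depending only on $\delta,\tau_I,\tau_D$.
\end{enumerate}
\end{theorem}

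For a word $\bu=(u_1,\dots,u_n)$ and a polynomial $f$, put $f(\bu)=(f(u_1),\dots,f(u_n))$. If $\ba\in\F_q^n$ has distinct entries, then $\mathtt{RS}_{\ba}(n,k)$ is the set of words $f(\ba)$ with $f\in\F_q[X]$ and $\deg f<k$.

\begin{defn}
For a word $\bu$ over a finite field, possibly with repeated entries, and a real number $k\ge1$, let
\[
\Lambda_k(\bu)=\max\bigl\{\ell_{\mathtt{LCS}}(f(\bu),g(\bu)):\ f,g\in\Fb[X],\ f\ne g,\ \deg f<k,\ \deg g<k\bigr\}.
\]
\end{defn}

This quantity is nondecreasing in $k$, and it is unchanged when a constant is added to all entries of $\bu$. If $2k-1\le n$ and $\Lambda_k(\ba)\le2k-2$, then $\mathtt{RS}_{\ba}(n,k)$ is optimal.

\begin{defn}
An \emph{alignment} is a set of pairs $(s_1,t_1),\dots,(s_m,t_m)\in[n]^2$ with $s_1<\dots<s_m$ and $t_1<\dots<t_m$. We say that $(f,g)$ \emph{satisfies} it on $\bu$ if $f(u_s)=g(u_t)$ for each of its pairs $(s,t)$. We call $s$ the \emph{tail} and $t$ the \emph{head} of $(s,t)$. A pair with $s=t$ is a \emph{loop}.
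\end{defn}

\begin{rmk}\label{rmk:paths}
There are at most $4^n$ alignments. As a directed graph on $[n]$, an alignment has in-degrees and out-degrees at most one. An increasing partial map has no cycle of length two or more, so the alignment is a vertex-disjoint union of loops and directed paths. If $\bu$ has distinct entries, an alignment satisfied by two distinct polynomials of degree less than $k$ has fewer than $k$ loops.
\end{rmk}

\begin{defn}
A word in $\F_Q^n$ is \emph{balanced} if no symbol occurs more than $2n/Q$ times. The \emph{pattern} of a pair $P,P'\in\Fb[X]$ is the partition of two disjoint copies of $\F_Q$ into classes of equal value, where $P$ is evaluated on the first copy and $P'$ on the second.
\end{defn}

\begin{rmk}\label{rmk:balanced}
There are at most $(2Q)^{2Q}$ patterns, and the pattern determines which alignments $(P,P')$ satisfies on a word over $\F_Q$. A nonzero polynomial of degree less than $\eta Q$ vanishes at no more than $2\eta n$ positions of a balanced word. So if $P\ne P'$ have degree less than $\eta Q$, an alignment that they satisfy on a balanced word has at most $2\eta n$ loops. If one of them is constant, it has at most $2\eta n$ pairs in all.
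\end{rmk}

Besides the inequalities of Chebyshev and Chernoff, we use McDiarmid's inequality~\cite{McD89}. If $Z$ is a function of $N$ independent variables and changing one variable changes $Z$ by at most $2$, then
\begin{equation}\label{eq:mcd}
\Pr[Z\ge\mathbb EZ+\xi N]\le e^{-\xi^2N/2}\qquad(\xi>0).
\end{equation}
``With high probability'' means with probability tending to one as the length grows. Implied constants may depend on all fixed parameters.

\section{Lifting to an Optimal Reed-Solomon Code}\label{sec:lift}

This section is devoted to the following theorem.

\begin{theorem}\label{thm:lift}
Let $2\le d\le k\le n$ be integers and $K=\lceil k/d\rceil$. Let $q\ge(8d)^{2n}$ be a prime power with $q\equiv1\pmod d$, and let $\bu\in\F_q^n$ have distinct entries. Then there are $b\in\F_q$ and $\ba\in\F_q^n$ such that $\alpha_t^d-b=u_t$ for all $t$ and
\[
\Lambda_k(\ba)\le\max\{2k-2,\ \Lambda_K(\bu)\}.
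\]
\end{theorem}

The entries of $\ba$ are distinct because those of $\bu$ are, and $\mathtt{RS}_{\ba}(n,k)$ contains $\mathtt{RS}_{\bu}(n,K)$.

We first treat $b$ as an indeterminate $T$ and work in the ring
\[
\mR=\F_q[T,A_1,\dots,A_n]\big/\bigl(A_t^d-u_t-T:\ t\in[n]\bigr).
\]
It is a free $\F_q[T]$-module whose basis consists of the monomials $A^{\mathbf e}$ with $\mathbf e\in\{0,\dots,d-1\}^n$. For $0\le j<d$ let $K_j=\lceil(k-j)/d\rceil$. Then $K_0=K$, and we put
\[
h=k-K=K_1+\dots+K_{d-1}.
\]
For any $b$, the polynomials $X^j(X^d-b)^i$ with $0\le j<d$ and $0\le i<K_j$ form a basis of the polynomials of degree less than $k$.

Given an alignment $\mA$, let $M$ be the following matrix over $\mR$. It has a row for each $(s,t)\in\mA$ and two columns for each $(j,i)$. The \emph{tail column} has entries $A_s^ju_s^i$, and the \emph{head column} has entries $-A_t^ju_t^i$. The $2K$ columns with $j=0$ form a matrix $M_0$ over $\F_q$, whose rank we denote by $r_0$.

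\begin{lemma}\label{lem:rank}
If $\mA$ has $2k-1$ pairs and at most $k-1$ loops, then $M$ has a minor of order $r_0+2h$ that is nonzero in $\mR$.
\end{lemma}

\begin{proof}
\emph{Step 1: a square submatrix.} The row of $M_0$ at a loop has the form $(\mathbf x,-\mathbf x)$, where $\mathbf x$ is a Vandermonde row of length $K$. Let $B_0$ consist of $K$ loops, or of all loops if there are fewer. These rows of $M_0$ are independent and span the rows of all loops. At most $h$ loops lie outside $B_0$.

Extend $B_0$ to a row basis of $M_0$. The two constant columns are dependent, so $r_0\le2K-1$ and at least $2h$ pairs lie outside this basis. Keep $2h$ of them, discard the rest, and write $\mA$ from now on for the remaining $r_0+2h$ pairs. Keep a column basis of $M_0$ and all $2h$ columns with $j\ge1$. We show that the resulting square matrix $M'$ has nonzero determinant.

\emph{Step 2: expansion.} Call $B\subseteq\mA$ a basis if it indexes a row basis of $M_0$. A set $B$ of size $r_0$ is a basis exactly when its minor $m_B$ on the kept columns of $M_0$ is nonzero. The Laplace expansion of $\det M'$ has one term for each partition of $\mA$ into a set $B$ of size $r_0$ and sets $F_j,G_j$ of size $K_j$, for $1\le j<d$. That term is
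\[
\pm\, m_B\prod_{j=1}^{d-1}\Bigl(V(F_j)\,V'(G_j)\prod_{(s,t)\in F_j}A_s^j\prod_{(s,t)\in G_j}A_t^j\Bigr).
\]
Here $V$ and $V'$ are the Vandermonde determinants of the entries of $\bu$ at the tails and at the heads, respectively. They never vanish.

Say that a pair in $F_j$ \emph{charges} its tail with $j$, and that a pair in $G_j$ charges its head with $j$. If $B$ is not a basis, the term is zero. Otherwise it equals a nonzero polynomial in $T$ times $A^{\mathbf e}$, where $e_t$ is the total charge at $t$ modulo $d$. It suffices to find a vector $\mathbf e^*$ that arises from exactly one nonzero term.

\emph{Step 3: a distinguished term.} Number the non-loop pairs $1,2,3,\dots$, one path after another, following the direction of each path. Let $\wt(B)$ be the sum of the numbers of the non-loop pairs of $B$. A basis containing $B_0$ contains no other loop. The numbers are distinct, so by the basis exchange property there is a unique basis $B^*\supseteq B_0$ of maximum weight.

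Removing the pairs of $B^*$ cuts the paths into subpaths, some of which may be single vertices. At most $h$ of the $2h$ pairs outside $B^*$ are loops, so the subpaths contain at least $h$ pairs. We can therefore choose a vertex in each subpath, called its \emph{root}, so that exactly $h$ pairs precede the root of their subpath. Distribute these $h$ pairs among the sets $F_j$. Distribute the other $h$ pairs outside $B^*$, including the loops, among the sets $G_j$.

This term leaves the roots and the vertices of $B_0$ uncharged, and it charges every other vertex of $\mA$ exactly once. Its exponent vector $\mathbf e^*$ thus has $2h$ nonzero entries.

\emph{Step 4: uniqueness.} Take any nonzero term with exponent vector $\mathbf e^*$, and let $B$ be its basis. The term makes only $2h$ charges. Hence it charges each vertex $t$ in the support of $\mathbf e^*$ exactly once, with $e_t^*$, and it charges no other vertex. In particular, the loops in $B$ are exactly those of $B_0$.

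Consider one path. Working inward from its two ends, we see that the pairs before its first root charge their tails and the pairs after its last root charge their heads. Between two consecutive roots there is one more pair than there are inner vertices, so exactly one of these pairs lies in $B$. Roots are uncharged. Within this stretch, therefore, the pairs before the pair of $B$ charge their heads, and those after it charge their tails.

Consequently $B$ determines which vertex each pair charges. Moreover, the number of non-loop pairs in $F_1\cup\dots\cup F_{d-1}$ equals $c-\wt(B)$, where $c$ depends only on the numbering and the roots. This number is at most $h$, and it equals $h$ for $B^*$. Thus $\wt(B)\ge\wt(B^*)$, which forces $B=B^*$.

The sets $F_j$ are now filled by non-loop pairs, so all loops outside $B_0$ lie in the sets $G_j$. The index $j$ of each pair is the value of $\mathbf e^*$ at the vertex it charges. The term is therefore the one from Step 3.
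\end{proof}

The next lemma takes us back to $\F_q$. It is proved in Appendix~\ref{app:spec}.

\begin{lemma}\label{lem:spec}
Under the assumptions of Theorem~\ref{thm:lift}, consider at most $4^n$ polynomials in $\F_q[A_1,\dots,A_n]$, each of total degree at most $2nd$ and nonzero in $\mR$. There are $b\in\F_q$ and $\ba\in\F_q^n$, with $\alpha_t^d=u_t+b$ for all $t$, such that none of these polynomials vanishes at $\ba$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
For each alignment covered by Lemma~\ref{lem:rank}, take the minor that it provides. Each has degree at most $2kd$. Choose $b$ and $\ba$ by Lemma~\ref{lem:spec}.

After substituting $\ba$, the kernel of $M$ over $\Fb$ describes the pairs $(f,g)$ of degree less than $k$ that satisfy the alignment on $\ba$. Its dimension is at most $2k-r_0-2h=2K-r_0$. The kernel of $M_0$ already has this dimension. So every such pair has the form $f=P(X^d-b)$, $g=P'(X^d-b)$ with $P,P'$ of degree less than $K$.

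Now let $f\ne g$, of degree less than $k$, satisfy an alignment with $m\ge2k-1$ pairs. Any $2k-1$ of these pairs include at most $k-1$ loops, so $f$ and $g$ have the form above, with $P\ne P'$. Then $(P,P')$ satisfies the whole alignment on $\bu$, and $m\le\Lambda_K(\bu)$.
\end{proof}

The theorem alone already gives unbounded lists beyond the HY radius when only insertions occur, even over prime fields.

\begin{ex}
Fix $0<\theta<2R<1$ and $0<\epsilon<1$. Let $k=\lfloor Rn\rfloor$ and $d=k-1$, so that $K=2$ for large $n$. Let $q\ge(8d)^{2n}$ be a prime with $q\equiv1\pmod d$. Put $N=\lceil(n+n^{2/3})/\theta\rceil$ and keep each element of $[N]$ independently with probability $\theta$. With high probability at least $n$ are kept. Let $\bu$ list the first $n$ of them in increasing order.

For distinct polynomials $f,g$ of degree one, the solutions of $f(x)=g(x')$ in $[N]^2$ form the graph of a partial injection with at most one fixed point. At most $N^4$ such graphs have two or more points. By \eqref{eq:mcd}, with high probability each has at most $\theta^2N+o(N)$ points with both coordinates kept. A constant polynomial gives a common subsequence of length at most one. Hence $\Lambda_2(\bu)\le\theta n+o(n)\le2k-2$.

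Theorem~\ref{thm:lift} now gives an optimal code containing the words $(u_1+j,\dots,u_n+j)$ for all integers $0\le j\le\epsilon n$. All of them are subsequences of $(1,2,\dots,N+\lfloor\epsilon n\rfloor)$. Since $\theta$ and $\epsilon$ are arbitrary, lists of size $\Omega(n)$ occur whenever $\tau_I>\frac1{2R}-1=\phi^{(1-2R)}(1)$.
\end{ex}

\section{Embedding Words with Repeated Symbols}\label{sec:embed}

Our main constructions use long words over comparatively small fields, so that a union bound over all patterns is affordable. The following theorem places such words inside optimal codes.

\begin{theorem}\label{thm:embed}
Fix $0<R<1/2$. For every sufficiently small fixed $\eta>0$ and every large $n$, the following holds with $k=\lfloor Rn\rfloor$. Let $Q\ge2/\eta$, and let $\bv\in\F_Q^n$ be balanced with $\Lambda_{\eta Q}(\bv)\le2k-2$. Then the words $P(\bv)$, for $P\in\F_Q[X]$ with $\deg P\le\eta Q/2$, are distinct codewords of an optimal $[n,k]$ Reed-Solomon code over an extension of $\F_Q$ of size $2^{O(n)}$.
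\end{theorem}

We begin by separating the repeated symbols.

\begin{lemma}\label{lem:split}
For each $0<\epsilon<1$ there is $C\ge24/\epsilon$ with the following property. Let $\bv$ be a word of length $n$ with nonzero entries in a finite field $\F$, in which no symbol occurs more than $\mu$ times. Let $D\ge C\mu$ be a prime other than the characteristic, and let $K'$ be a positive integer with $K:=K'D\le n/C$. Then there is a word $\bu$ with distinct entries, over an extension of $\F$ of degree at most $D$, such that $u_t^D=v_t$ for all $t$ and
\[
\Lambda_K(\bu)\le\max\{\Lambda_{K'}(\bv),\ \epsilon n\}.
\]
\end{lemma}

\begin{proof}
Define $\xi$ by $(2\xi)^{\epsilon/8}=1/16$, and let $C=\max\{24/\epsilon,2/\xi^2\}$. All $D$-th roots of elements of $\F$ lie in one extension of degree at most $D$. If $D$ divides $|\F|-1$, take the extension of degree $D$. Otherwise, adjoin the $D$-th roots of unity. Independently for each symbol of $\bv$, assign distinct $D$-th roots of that symbol to its positions uniformly at random. This defines $\bu$. Given any other entries, $u_t$ is uniform on a set of at least $D-\mu\ge D/2$ roots.

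Let $f\notin\Fb[X^D]$ have degree less than $K$. Call a position $t$ \emph{heavy} for $f$ if $f$ takes some value on more than $\xi D$ of the $D$-th roots of $v_t$. Since $D$ is prime, $f(\zeta X)\ne f(X)$ for every $D$-th root of unity $\zeta\ne1$. So at most $DK$ pairs $(x,\zeta)$ with such a $\zeta$ satisfy $f(\zeta x)=f(x)$. Each symbol at a heavy position accounts for at least $\xi D(\xi D-1)\ge\xi^2D^2/2$ of these pairs. The number of heavy positions is therefore at most $2K\mu/(\xi^2D)\le K$.

Fix an alignment of $m=\lceil\epsilon n/4\rceil$ pairs whose $2m$ endpoints are distinct. Call it \emph{bad} if it is satisfied by some $(f,g)$ of degree less than $K$ with $f,g$ not both in $\Fb[X^D]$. We expose its pairs in at most $m-K$ steps. At each step, let $U$ be the space of all $(f,g)$ of degree less than $K$ that satisfy the pairs exposed so far, and stop if $U\subseteq\Fb[X^D]^2$. Otherwise select, by a fixed rule, some $(f,g)\in U$ outside $\Fb[X^D]^2$. Suppose that $f\notin\Fb[X^D]$, the other case being symmetric. More than $K$ pairs are unexposed, so one of them, $(s,t)$, has a tail that is not heavy for $f$. Expose $u_t$ and then $u_s$. With conditional probability at least $1-2\xi$ we get $f(u_s)\ne g(u_t)$, and then $\dim U$ drops.

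If the alignment is bad, all $m-K$ steps are performed, and the dimension drops in at most $2K$ of them. As $m-3K\ge\epsilon n/8$, this has probability at most $2^n(2\xi)^{\epsilon n/8}=8^{-n}$. There are at most $4^n$ alignments, so we can fix $\bu$ for which none is bad.

Suppose that $f\ne g$, of degree less than $K$, satisfy an alignment with more than $\epsilon n$ pairs. More than $\epsilon n-K\ge\epsilon n/2$ of these are not loops. Taking alternate pairs along each path, we find $m$ pairs with distinct endpoints. Hence $f=P(X^D)$ and $g=P'(X^D)$, with $P\ne P'$ of degree less than $K'$. The alignment then has at most $\Lambda_{K'}(\bv)$ pairs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
Take $C$ from Lemma~\ref{lem:split} with $\epsilon=R$, and let $\eta\le1/(16C^2)$. Put $\mu=2n/Q$, which is at least $1$ because $\bv$ is balanced. By Bertrand's postulate, $[C\mu,4C\mu]$ contains a prime $D$ other than the characteristic. With $K'=\lceil\eta Q\rceil$ and $K=K'D$, we have
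\[
2C\eta n\le K\le16C\eta n\le n/C\le Rn/24 .
\]
Pick $\omega\in\F_{Q^2}\setminus\F_Q$ and apply the lemma to the word with entries $v_t+\omega$. We obtain $\bu$ with distinct entries such that $u_t^D=v_t+\omega$ and $\Lambda_K(\bu)\le2k-2$. It lies over a field of size $q_0\le Q^{2D}\le2^{2QD}\le2^{16Cn}$.

Choose $d\in\{\lceil k/K\rceil,\lceil k/K\rceil+1\}$ coprime to $Q$. Then $2\le d=O(1)$ and $\lceil k/d\rceil\le K$. The least power $q$ of $q_0$ with $q\equiv1\pmod d$ and $q\ge(8d)^{2n}$ is $2^{O(n)}$. Theorem~\ref{thm:lift} gives $b$ and $\ba$ with $\Lambda_k(\ba)\le2k-2$, so $\mathtt{RS}_{\ba}(n,k)$ is optimal.

The polynomial $H=(X^d-b)^D-\omega$ satisfies $H(\ba)=\bv$. If $\deg P\le\eta Q/2$, then $\deg P(H)\le Kd/2<(k+2K)/2\le k$. So $P(\bv)$ is a codeword. Distinct $P$ give distinct polynomials $P(H)$, and hence distinct codewords.
\end{proof}

The next lemma shows that matches between independent random symbols are negligible, simultaneously for all polynomials of small degree. We will use it three times.

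\begin{lemma}\label{lem:free}
Fix $\epsilon>0$ and an integer $\Delta\ge0$. The following holds for all sufficiently small $\eta>0$ and all $n\ge2Q\log_2(2Q)$. Let $\bv\in\F_Q^n$ be random, with each $v_t$ a function of a subset $S_t$ of a family of independent random variables. Assume that $v_t$ is uniform whenever $S_t\ne\emptyset$, and that each $S_t$ meets at most $\Delta$ of the other sets. Call $(s,t)$ \emph{free} if $S_s\cup S_t\neq\emptyset$ and either $s=t$ or $S_s\cap S_t=\emptyset$.

Then, with probability at least $1-2^{-n}$, every alignment satisfied on $\bv$ by two distinct nonconstant polynomials of degree less than $\eta Q$ has fewer than $\epsilon n$ free pairs.
\end{lemma}

\begin{proof}
Fix two such polynomials $P,P'$ and an alignment consisting of at least $\epsilon n$ free pairs. A free loop is satisfied with probability at most $\eta$, because $P-P'\ne0$. The same bound holds for any other free pair, since one of its two symbols is uniform and independent of the other, and both polynomials are nonconstant.

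Each pair shares variables with at most $4(\Delta+1)$ pairs, itself included. So we can greedily select at least $\epsilon n/(4\Delta+4)$ pairs that depend on disjoint sets of variables. There are at most $2^n$ patterns and $4^n$ alignments. The failure probability is thus at most $8^n\eta^{\epsilon n/(4\Delta+4)}$, which is at most $2^{-n}$ for small $\eta$.
\end{proof}

To account for deletions, we append a random suffix that the channel will remove.

\begin{cor}\label{cor:pad}
Fix $0<R<1/2$, $0<x\le1$ and $\lambda>0$ with $\lambda x<2R$. The following holds for every sufficiently small fixed $\eta>0$. Suppose that for each large $m$ we are given $Q=Q(m)\ge2/\eta$, with $Q\log Q=o(m)$, and a balanced word $\bv\in\F_Q^m$ with $\Lambda_{\eta Q}(\bv)\le\lambda m$.

Then for every large $n$ and $m=\lceil xn\rceil$, the words $P(\bv)$, for $P\in\F_Q[X]$ with $\deg P\le\eta Q/2$, are prefixes of distinct codewords of an optimal $[n,\lfloor Rn\rfloor]$ Reed-Solomon code over a field of size $2^{O(n)}$.
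\end{cor}

\begin{proof}
Choose $\epsilon>0$ with $\lambda x+\epsilon<2R$. Append $n-m$ independent uniform symbols to $\bv$, obtaining $\bv'$. If $x=1$, nothing is appended. If $x<1$, Chernoff's inequality shows that $\bv'$ is balanced with probability at least $1-Qe^{-(n-m)/(3Q)}=1-o(1)$.

Apply Lemma~\ref{lem:free} with $\Delta=0$ and with $S_t=\emptyset$ for $t\le m$. The pairs that are not free lie in $[m]^2$. Together with Remark~\ref{rmk:balanced}, this gives, with high probability,
\[
\Lambda_{\eta Q}(\bv')\le\max\{\lambda m+\epsilon n,\ 2\eta n\}\le2\lfloor Rn\rfloor-2 .
\]
Now apply Theorem~\ref{thm:embed} to $\bv'$.
\end{proof}

\section{Insdel List-decodability with Fixed List Size}\label{sec:fixed}

We now prove the first part of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:fixed}
Fix $0<R<1/2$, $L\ge2$, $0\le\tau_D<1$ and $\tau_I\ge0$ with $\tau_I>\hat\rho^{(1-2R,L)}(1-\tau_D)$. For every large $n$, there is an optimal $[n,\lfloor Rn\rfloor]$ Reed-Solomon code over a field of size $2^{O(n)}$ that is not $(\tau_I,\tau_D,L)$-insdel-list-decodable.
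\end{theorem}

The bounds of \cite{LTX23,Yan26} study the sets of positions of the received word that the codewords use. Yang's count is exact when every position is used $r$ or $r+1$ times. We record this equality case.

\begin{lemma}\label{lem:sets}
For each rational $0<\kappa<1$ there are positive integers $a,N_0$ and sets $Y_0,\dots,Y_L\subseteq[N_0]$ of size $a$ such that $|Y_i\cap Y_j|=\kappa a$ for $i\ne j$ and $N_0/a-1\le\hat\rho^{(1-\kappa,L)}(1)$.
\end{lemma}

\begin{proof}
Choose $r\in[L]$ with $\frac{r-1}L\le\kappa\le\frac rL$. As ground set take $z_0$ copies of each $r$-subset and $z_1$ copies of each $(r+1)$-subset of $\{0,\dots,L\}$. Let $Y_i$ consist of the elements that contain $i$. Then
\[
a=z_0\binom L{r-1}+z_1\binom Lr,\qquad
|Y_i\cap Y_j|=z_0\binom L{r-1}\frac{r-1}L+z_1\binom Lr\frac rL,
\]
so suitable integers $z_0,z_1\ge0$ give the ratio $\kappa$. For $z\in\{r,r+1\}$ we have $\binom z2=rz-\binom{r+1}2$. Summing over the ground set yields $\binom{L+1}2\kappa a=r(L+1)a-\binom{r+1}2N_0$. Equivalently,
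\[
\frac{N_0}a-1=\frac{2L-r+1}{r+1}-\frac{L(L+1)}{r(r+1)}\,\kappa ,
\]
which is the $r$-th term of $\hat\rho^{(1-\kappa,L)}(1)$.
\end{proof}

\begin{prop}\label{prop:fixed}
Let $\kappa,a,N_0$ be as in Lemma~\ref{lem:sets}, and fix $\epsilon>0$. For every sufficiently small $\eta>0$ there is $Q\ge2/\eta$ such that, for every large $m$, there exist
\begin{enumerate}
\item a balanced word $\bv\in\F_Q^m$ with $\Lambda_{\eta Q}(\bv)\le(\kappa+\epsilon)m$;
\item distinct $P_0,\dots,P_L\in\F_Q[X]$ of degree at most $\eta Q/2$, and a word $\by$ of length $(N_0/a+o(1))m$ that has every $P_i(\bv)$ as a subsequence.
\end{enumerate}
\end{prop}

\begin{proof}
Let $Q_0\ge2/\eta$ be a prime power and $Q=Q_0^{L+1}$. Take a basis $\omega_0,\dots,\omega_L$ of $\F_Q$ over $\F_{Q_0}$, and let $P_i=\Tr(\omega_iX)$, with the trace taken to $\F_{Q_0}$. These polynomials have degree $Q/Q_0\le\eta Q/2$. The map $(P_0,\dots,P_L)$ is a bijection from $\F_Q$ to $\F_{Q_0}^{L+1}$.

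Divide the positive integers into consecutive \emph{periods} of length $N_0$. Let $\sigma_i(1)<\sigma_i(2)<\cdots$ list the set $Y_i+N_0\mathbb Z_{\ge0}$, so that $\sigma_i(t)$ lies in period $\lceil t/a\rceil$. Put
\[
M=\lfloor\sqrt m\rfloor,\qquad \pi_i(t)=\sigma_i(t+2^iM).
\]
Let $\by$ be a uniformly random word over $\F_{Q_0}$ of length $N_0\lceil(m+2^LM)/a\rceil$. For $t\in[m]$, define $v_t$ by the conditions $P_i(v_t)=y_{\pi_i(t)}$, $0\le i\le L$. The second assertion holds by construction.

If $\pi_i(s)=\pi_j(t)$, comparing periods gives
\begin{equation}\label{eq:offset}
\bigl|t-s-(2^i-2^j)M\bigr|<a .
\end{equation}
For large $m$, it follows that $\pi_0(t),\dots,\pi_L(t)$ are distinct. Hence $v_t$ is uniform. The set $S_t$ of entries of $\by$ with these indices meets at most $\Delta=L(L+1)$ other such sets. The number of occurrences of a given symbol in $\bv$ has mean $m/Q$ and variance $O(m)$, so $\bv$ is balanced with high probability.

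By Lemma~\ref{lem:free}, applied with $\epsilon/2$, and Remark~\ref{rmk:balanced}, it remains to show that an alignment without free pairs has at most $\kappa m+o(m)$ pairs. Each of its pairs $(s,t)$ has $\pi_i(s)=\pi_j(t)$ for some $i\ne j$. Call $(i,j)$ the type of the pair, and split the alignment into maximal runs of one type.

The integers $2^i-2^j$ are distinct for distinct types. By \eqref{eq:offset}, a change of type changes $t-s$ by more than $M-2a$, and so it increases $s+t$ by more than $M-2a$. Thus there are $O(\sqrt m)$ runs.

Suppose that the tails of a run of type $(i,j)$ span $z$ consecutive integers. Their images under $\pi_i$ meet at most $z/a+2$ periods. Each period contains only $\kappa a$ common values of $\sigma_i$ and $\sigma_j$, so the run has at most $\kappa z+2a$ pairs. The spans of different runs are disjoint, and the total is at most $\kappa m+O(\sqrt m)$.
\end{proof}

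\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $x=1-\tau_D$. If $x<2R$, then $\phi^{(1-2R)}(x)<0\le\tau_I$, and the claim follows from Theorem~\ref{thm:large}, whose proof does not use this section. So assume that $x\ge2R$.

As $\kappa$ increases to $2R/x$, the quantity $x\hat\rho^{(1-\kappa,L)}(1)$ tends to $\hat\rho^{(1-2R,L)}(x)$. Hence there is a rational $0<\kappa<2R/x$ for which Lemma~\ref{lem:sets} gives $x(N_0/a-1)<\tau_I$. Choose $\epsilon>0$ with $(\kappa+\epsilon)x<2R$. Apply Proposition~\ref{prop:fixed} and Corollary~\ref{cor:pad}, with $\lambda=\kappa+\epsilon$ and with $\eta$ small enough for both.

We obtain an optimal code with $L+1$ codewords whose prefixes of length $m=\lceil xn\rceil$ are subsequences of $\by$. Each codeword becomes $\by$ after $n-m\le\tau_Dn$ deletions and $(N_0/a-1+o(1))m\le\tau_In$ insertions.
\end{proof}

\begin{rmk}
The prime dividing $Q_0$ is arbitrary. So for $\tau_D\le1-2R$, Theorem~\ref{thm:fixed} holds in any fixed characteristic.
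\end{rmk}

\section{Insdel List-decodability beyond the HY Radius}\label{sec:large}

This section proves the second part of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:large}
Fix $0<R<1/2$, $\gamma>0$, $0\le\tau_D<1$ and $\tau_I\ge0$ with $\tau_I>\phi^{(1-2R)}(1-\tau_D)$. For every large $n$, there is an optimal $[n,\lfloor Rn\rfloor]$ Reed-Solomon code over a field of size $2^{O(n)}$ that is not $(\tau_I,\tau_D,2^{n^{1-\gamma}})$-insdel-list-decodable.
\end{theorem}

We first produce the polynomials that slide progressions.

\begin{lemma}\label{lem:slide}
Fix an integer $r\ge2$ and $0<\eta<1$. Let $p$ be a large prime, $Q=p^r$ and $W=\lceil p/\ln p\rceil$. There are more than $2^{p^{r-1}}$ polynomials $g\in\F_Q[X]$ of degree at most $\eta Q/2$ that are constant on each coset of $\F_p$ in $\F_Q$, with values in $\{-W,\dots,W\}\subseteq\F_p$.
\end{lemma}

\begin{proof}
Let $\Tr$ be the trace to $\F_p$, and let $\omega_1,\dots,\omega_{r-1}$ be a basis of its kernel. The map $\psi(X)=(\Tr(\omega_1X),\dots,\Tr(\omega_{r-1}X))$ sends $\F_Q$ onto $\F_p^{r-1}$ and is constant on cosets of $\F_p$.

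Consider the polynomials $G$ over $\F_p$ in $r-1$ variables, of degree at most $\eta p/(2r)$ in each. They define at least $p^{cp^{r-1}}$ distinct functions, where $c=(\eta/(2r))^{r-1}$. Each $G(\psi(X))$ has degree at most $\eta Q/2$.

Divide $\{0,\dots,p-1\}$ into at most $\lceil\ln p\rceil$ intervals of at most $W$ integers. Classify $G$ by the interval that contains its value at each point of $\F_p^{r-1}$. Some class has at least $(p^c/\lceil\ln p\rceil)^{p^{r-1}}>2^{p^{r-1}}$ members. Fix a member $G_0$, and take $g=(G-G_0)(\psi(X))$ for all $G$ in the class.
\end{proof}

\begin{prop}\label{prop:large}
Fix $0<\theta\le1$, $0<\epsilon<1$ and an integer $r\ge2$. The following holds for every sufficiently small fixed $\eta>0$ and every large $m$. Let $p$ be a prime with $\frac12m^{1/(r+2)}\le p\le m^{1/(r+2)}$, and let $Q=p^r$. There are a balanced word $\bv\in\F_Q^m$ and a set $\mathcal P\subseteq\F_Q[X]$ of more than $2^{p^{r-1}}$ polynomials of degree at most $\eta Q/2$ such that
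\begin{enumerate}
\item $\Lambda_{\eta Q}(\bv)\le(\theta+\epsilon)m$;
\item the words $P(\bv)$, $P\in\mathcal P$, are subsequences of one word of length $(1/\theta+o(1))m$;
\item if $\theta=1$, these words also have a common subsequence of length $(1-o(1))m$.
\end{enumerate}
\end{prop}

\begin{proof}
Put $\xi=\epsilon\theta/4$. Choose an integer $M\ge2/\xi$ with $2^{4H_2(2/M)}\le e^{\xi^2/4}$, where $H_2$ is the binary entropy function. Let $\eta\le\xi/(18M)$ be small enough for Lemma~\ref{lem:free} with parameters $\xi$ and $\Delta=0$.

\emph{The word.} Let $B=\lceil(m+m^{2/3})/(\theta p)\rceil$ and $N=Bp=(1/\theta+o(1))m$. Choose $\beta_1,\dots,\beta_B\in\F_Q$ independently and uniformly. Let $\bw\in\F_Q^N$ be the concatenation of the \emph{blocks}
\[
(\beta_i,\ \beta_i+1,\ \dots,\ \beta_i+p-1),\qquad i\in[B].
\]
Keep each position independently with probability $\theta$. With high probability at least $m$ positions are kept, and we let $\bv$ consist of the first $m$ kept symbols.

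The numbers of occurrences of a given symbol in $\bw$ and among the kept positions are binomial. Their means are $N/Q$ and $(1+o(1))m/Q$, and both are at least $p^2$. By Chernoff's inequality and a union bound over $p^r$ symbols, $\bw$ and $\bv$ are balanced with high probability. Since $B\ge pQ$, Lemma~\ref{lem:free} applies to $(\beta_1,\dots,\beta_B)$, for which all pairs are free.

\emph{The list.} Let $\mathcal P$ consist of the polynomials $X+g$ with $g$ from Lemma~\ref{lem:slide}. Each of them maps block $i$ to $(\beta_i+z,\dots,\beta_i+z+p-1)$ for some integer $|z|\le W$. This image is a subsequence of $(\beta_i-W,\dots,\beta_i+p-1+W)$, and it contains $(\beta_i+W,\dots,\beta_i+p-1-W)$. As $W=o(p)$, concatenating the longer words proves the second assertion. If $\theta=1$, then $\bv$ is a prefix of $\bw$, and concatenating the shorter words for $i\le\lfloor m/p\rfloor$ proves the third.

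\emph{A concentration estimate.} Cut every block into \emph{cells}, that is, intervals of between $M$ and $2M$ positions. A \emph{box system} is a sequence of at most $2N/M$ boxes $I_1\times J_1,I_2\times J_2,\dots$, where each $I_l$ and each $J_l$ is an interval inside a cell, $I_1<I_2<\cdots$ and $J_1<J_2<\cdots$. A box system is determined by its four sets of endpoints. Hence there are at most $2^{4H_2(2/M)N}\le e^{\xi^2N/4}$ box systems.

Every alignment in $[N]^2$ is covered by a box system. To see this, group its pairs by the two cells that contain the tail and the head. The sum of the two cell indices increases from each group to the next, so there are at most $2N/M$ groups. Take the smallest box around each group.

Call a position \emph{repeated} for $P$ if $P(\bw)$ has the same value at another position of its cell. Given $P,P'$ and a box system, let $\mM$ be the set of pairs $(s,t)$ in the boxes such that
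\[
s\ne t,\qquad P(w_s)=P'(w_t),\qquad s\text{ is not repeated for }P,\qquad t\text{ is not repeated for }P'.
\]
Each position is the tail of at most one pair of $\mM$ and the head of at most one. Let $Z$ count the pairs of $\mM$ with both endpoints kept. For fixed $\bw$ we have $\mathbb EZ\le\theta^2N$, and changing the decision at one position changes $Z$ by at most $2$. The set $\mM$ depends only on $\bw$, the box system and the pattern of $(P,P')$. There are at most $(2Q)^{2Q}=e^{o(N)}$ patterns. By \eqref{eq:mcd} and a union bound, with high probability
\begin{equation}\label{eq:Z}
Z\le(\theta^2+\xi)N\quad\text{for all }P,P'\text{ and all box systems.}
\end{equation}
Fix an outcome with all the properties established so far.

\emph{The distance.} Let $P\ne P'$ have degree less than $\eta Q$. Let $\mA$ be an alignment of kept positions that they satisfy on $\bw$, and cover it by a box system. If $P$ or $P'$ is constant, then $|\mA|\le2\eta N$ by Remark~\ref{rmk:balanced}. Assume that neither is.

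Call $P$ \emph{periodic} if $P(X+1)=P(X)$. If $P$ is not periodic, then $P(X+j)-P(X)\ne0$ for $0<|j|<2M$, because such a $j$ is invertible modulo $p$. By Remark~\ref{rmk:balanced}, at most $8M\eta N$ positions are then repeated for $P$. We distinguish three cases.
\begin{enumerate}
\item \emph{Both polynomials are periodic.} Then both are constant on each block. Replace every pair of $\mA$ by its pair of block indices, and choose a maximal subfamily with distinct tails and distinct heads. This subfamily is an alignment satisfied on $(\beta_1,\dots,\beta_B)$, so it has fewer than $\xi B$ pairs. By maximality, each pair of $\mA$ shares its tail block or its head block with a member of the subfamily. Hence $|\mA|\le2\xi Bp=2\xi N$.

\item \emph{Exactly one is periodic,} say $P$. Within a box, $P'(\bw)$ has the same value at all heads of pairs of $\mA$. So either the box holds at most one pair, or all these heads are repeated for $P'$. Hence $|\mA|\le2N/M+8M\eta N\le2\xi N$.

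\item \emph{Neither is periodic.} A pair of $\mA$ outside $\mM$ is a loop or has a repeated endpoint. There are at most $2\eta N+16M\eta N\le\xi N$ such pairs. By \eqref{eq:Z}, $|\mA|\le(\theta^2+2\xi)N$.
\end{enumerate}
In every case $|\mA|\le(\theta^2+2\xi)N=(\theta+\epsilon/2+o(1))m$. This proves the first assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Choose $r\ge2$ with $3/(r+2)<\gamma$. We choose $x$ and $\theta$ as follows.
\begin{itemize}
\item If $1-\tau_D\ge2R$, let $x=1-\tau_D$. Since $\tau_I>x^2/(2R)-x$, there is $0<\theta<2R/x$ with $x(1/\theta-1)<\tau_I$.
\item If $1-\tau_D<2R$, take any $x$ with $1-\tau_D<x<2R$, and let $\theta=1$.
\end{itemize}
In both cases $(\theta+\epsilon)x<2R$ for some $0<\epsilon<1$. Apply Proposition~\ref{prop:large} and Corollary~\ref{cor:pad}, with $\lambda=\theta+\epsilon$ and with $\eta$ small enough for both. The condition $Q\log Q=o(m)$ holds because $Q\le m^{r/(r+2)}$. We obtain an optimal code in which the words $P(\bv)$, $P\in\mathcal P$, are prefixes of distinct codewords. Since $p^{r-1}=\Omega(n^{1-3/(r+2)})$, there are more than $2^{n^{1-\gamma}}$ of these codewords for large $n$.

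In the first case, delete the last $n-m\le\tau_Dn$ symbols of each codeword. One common word is then reached by $(1/\theta-1+o(1))m\le\tau_In$ insertions. In the second case, the codewords have a common subsequence of length $(x-o(1))n\ge(1-\tau_D)n$, which is reached by deletions alone.
\end{proof}

\appendices

\section{Proof of the Specialization Lemma}\label{app:spec}

We prove Lemma~\ref{lem:spec}. The polynomials $T+u_t$ are distinct primes of $\F_q[T]$. They therefore generate a group isomorphic to $(\mathbb Z/d\mathbb Z)^n$ in $\F_q(T)^*$ modulo $d$-th powers. The field $\F_q$ contains the $d$-th roots of unity. By Kummer theory \cite[Chapter VI, \S8]{Lan02}, adjoining $d$-th roots of these polynomials gives a Galois extension of $\F_q(T)$ of degree $d^n$. So $\mR$ embeds in this extension, and the Galois group preserves $\mR$, since it multiplies each $A_t$ by a root of unity.

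Let $F$ be one of the given polynomials. The product of its $d^n$ conjugates is a nonzero element $N_F$ of $\mR\cap\F_q(T)=\F_q[T]$, and $F$ divides $N_F$ in $\mR$. Before reduction, this product has total degree at most $2nd^{n+1}$ in the $A_t$. Substituting $A_t^d=u_t+T$ gives $\deg N_F\le2nd^n$. Hence at most $2n(4d)^n$ elements of $\F_q$ are roots of some $N_F$.

Next we count the $b\in\F_q$ for which every $u_t+b$ is a nonzero $d$-th power. If $\chi$ is a multiplicative character of order $d$, their number is
\[
d^{-n}\sum_{\mathbf e\in\{0,\dots,d-1\}^n}\ \sum_{b\notin\{-u_1,\dots,-u_n\}}\chi\Bigl(\prod_{t=1}^n(b+u_t)^{e_t}\Bigr).
\]
For $\mathbf e=\mathbf 0$ the inner sum equals $q-n$. Weil's bound \cite[Theorem 5.41]{LN97} states that $|\sum_{b\in\F_q}\chi(f(b))|\le(z-1)\sqrt q$ when $f$ is monic, is not a $d$-th power, and has $z$ distinct roots. So every other inner sum has absolute value at most $(n-1)\sqrt q+n$. As $\sqrt q\ge(8d)^n$, the count is at least
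\[
qd^{-n}-3n\sqrt q\ \ge\ (8^n-3n)\sqrt q\ >\ 2n(4d)^n .
\]
We can thus choose such a $b$ that is a root of no $N_F$, and then choose $\alpha_t\in\F_q$ with $\alpha_t^d=u_t+b$. Substituting $(b,\ba)$ defines a homomorphism $\mR\to\F_q$. Since $F$ divides $N_F$ and $N_F(b)\ne0$, we conclude that $F(\ba)\ne0$. \qed

\end{document}
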